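# The Computational Power of the Wiring Diagram of a Network of Spiking Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a finite network of spiking neurons can compute if only its wiring diagram is specified. Its weights, delays, pulse shapes and threshold-functions are chosen individually by an adversary from arbitrarily wide prescribed ranges, subject to a few qualitative assumptions. For every Turing machine we construct a finite diagram *all* of whose realizations simulate this machine in real-time. The power of such diagrams is exactly that of addition machines, and it equals that of precisely tuned networks with rational piecewise linear response- and threshold-functions. If every spike transmission also suffers a jitter of up to $\delta$, the same diagrams compute for unlimited time with $\Theta(\log(1/\delta))$ bits of memory, which is optimal.

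## 1 Introduction and Basic Definitions

The connections of a neural system are much easier to observe, and to reproduce, than its numerical parameters. One and the same circuit can work with very different synaptic strengths (Prinz et al., 2004), and it is debated how much of the function of a circuit is determined by its connectome (Bargmann and Marder, 2013).

The known proofs that finite spiking networks are universal rest on exact parameter values. Maass, 1996a, showed that such a network can simulate any Turing machine in real-time. His construction stores a stack in the phase-difference of two oscillators, which must have exactly the same period. It shifts the stack by multiplications with 2 and 1/2, which must be exactly inverse, and it needs postsynaptic potentials with exactly linear segments. He allows an adversary to choose the pulse shapes, provided that weights and delays may be adjusted afterwards. In this article the adversary moves last, and chooses all of these.

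There are good reasons to expect that only finite automata survive such a change. Moore, 1998, conjectured that universal computation in a finite-dimensional system is never stable under perturbations, nor generic in any reasonable sense. Cotler and Rezchikov, 2024, proved a version of this for structurally stable diffeomorphisms. Akhlaghpour, 2022, has argued on the same grounds that the universality theorems for neural networks (e.g. Siegelmann and Sontag, 1995) have no biological relevance. For several models of integrate-and-fire networks the activity is known to become periodic for generic parameters (Cessac, 2008; Jahnke et al., 2009).

Earlier positive results avoid the difficulty in different ways. Maass, 1996b, simulates finite automata with noisy spiking neurons. The arithmetic on spike intervals of Lagorce and Benosman, 2015, uses tuned weights and delays. The robust simulations of Graça et al., 2008, need an unbounded state space. The time-free spiking neural P systems of Pan et al., 2011, are universal regardless of execution times, but their neurons hold unbounded integers. Maass and Ruf, 1999, showed that pulse shapes do matter, since the power of spiking networks drops sharply if the pulses are step functions.

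We show that a finite wiring diagram can enforce the real-time simulation of an arbitrary Turing machine. No two parameters of the network have to be equal, or even close, and no response-function needs a linear segment. The proof has four ingredients.

1. All data are carried by spikes that travel through the *same* synapses, so that unknown delays cancel from their time-differences.
2. Two spikes that traverse two delay lines in opposite order accumulate the same delay. A neuron on which they then meet computes an unknown smooth mean of their firing times.
3. On a very small time scale this mean is almost linear, with an unknown coefficient $\lambda$. One obtains a sum from it through the identity $\lambda(1-\lambda)=(1-\lambda)\lambda$, as in the method of von Neumann, 1951, for using a coin of unknown bias.
4. Before the remaining errors become harmful, the network moves its data to a freshly calibrated memory. This is done in the background, in the manner of global rebuilding (Overmars, 1983).

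**Definition of a Spiking Neuron Network (SNN).** We use the model of Maass, 1996a, with continuous time and with the weights absorbed into the response-functions. An SNN is a finite directed graph $\langle V,E\rangle$ of *neurons* and *synapses*, with designated input and output neurons. Each synapse has a *response-function* $\varepsilon_{u,v}$, and each non-input neuron has a *threshold-function* $\Theta_v$. If $F_u$ is the set of firing times of $u$, the *potential* of $v$ is

$$P_v(t)=\sum_{\langle u,v\rangle\in E}\ \sum_{t'\in F_u,\ t'<t}\varepsilon_{u,v}(t-t').$$

A non-input neuron $v$ fires first at $\inf\{t:P_v(t)\ge\Theta_v(0)\}$. After a firing at time $t'$ it fires next at $\inf\{t>t':P_v(t)\ge\Theta_v(t-t')\}$. The terms of $P_v$ are called excitatory or inhibitory postsynaptic potentials (EPSP's, IPSP's), according to their sign.

**Definition of a Wiring Diagram.** A *wiring diagram* is a finite directed graph with designated input and output neurons, in which each neuron is labelled *excitatory* or *inhibitory*. It contains no numbers. A *$K$-realization* of the diagram is any SNN on this graph that satisfies the basic assumptions of section 2. The integer $K\ge4$ specifies how widely the parameters may vary.

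**Input- and Output-Conventions.** Our machines receive symbols $x(0),x(1),\dots$ and answer with symbols $y(0),y(1),\dots$, both from finite alphabets. The symbol $x(0)$ is a special start signal. An SNN has one input neuron for each input symbol and one output neuron for each output symbol, and a symbol is transmitted by a single spike. The spike for $x(i+1)$ may arrive at any moment within $K$ time units after the spike for $y(i)$.

**Definition of Real-Time Simulation.** A machine $M'$ simulates $M$ *in real-time with delay-factor $C$* if it gives the same answers, and if it uses at most $Cr$ steps for each answer for which $M$ uses $r$ steps. Following Maass, 1996a, every spike of an SNN is counted as a step. In our constructions the elapsed time obeys the same bound.

**Definition of an Addition Machine** (cf. Floyd and Knuth, 1990). An *addition machine* has a finite control and finitely many integer registers $z_i$, which are initially 0. In one step it can do one of the following:

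- set $z_i:=1$ or $z_i:=z_j\pm z_l$;
- halve a register, provided that its content is even;
- branch on whether $z_i>0$;
- output a symbol and branch on the next input symbol.

Halving adds no power, since one could double all other registers and the unit instead. We include it in order to keep numbers short.

**Structure of this Article.** Section 2 contains the basic assumptions and the main construction. In section 3 we prove a matching upper bound. Section 4 treats imprecise firing times, and section 5 draws some conclusions.

## 2 Simulation of Turing Machines and Addition Machines by Wiring Diagrams

We measure all potentials at a neuron $v$ in units of its resting threshold, so that $\Theta_v(0)=1$. As unit of time we take an upper bound for the time that a spike needs to pass from one neuron to the next. The **basic assumptions** for a $K$-realization are the following.

**(1)** *$\Theta_v\ge1$ everywhere, $\Theta_v=\infty$ on some interval $(0,\tau_v)$, and $\Theta_v(x)=1$ for $x\ge K$.*

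**(2)** *Each $\varepsilon_{u,v}$ is continuous, vanishes outside of $(0,K)$, and satisfies $|\varepsilon_{u,v}|\le K$.*

**(3)** *If $u$ is excitatory, then $\varepsilon_{u,v}\ge0$, and there are $0\le d_{u,v}<\ell_{u,v}\le1$ with $\varepsilon_{u,v}=0$ on $[0,d_{u,v}]$ and $\varepsilon_{u,v}(\ell_{u,v})=1$. The restriction of $\varepsilon_{u,v}$ to $[d_{u,v},\ell_{u,v}]$ is $C^2$, with $1/K\le\varepsilon_{u,v}'\le K$ and $|\varepsilon_{u,v}''|\le K$.*

**(4)** *If $u$ is inhibitory, then $\varepsilon_{u,v}\le0$, $\varepsilon_{u,v}$ is non-increasing on $[0,3]$, and $\varepsilon_{u,v}(1)\le-1/K$.*

**(5)** *If $u$ is excitatory, then $\Theta_v(x)>2\,\varepsilon_{u,v}(d_{u,v}+y)$ for all $y\ge x>0$.*

Apart from bounds that become arbitrarily weak for large $K$, these conditions make three qualitative demands. An EPSP rises smoothly to the threshold. Inhibition lasts longer than a synaptic transmission, although it may be very weak. Finally, the refractory period prevents the remains of an EPSP from causing a second spike. Condition (5) holds for example if the absolute refractory period is at least as long as the EPSP.

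Every synapse may have its own delay, strength and shape. A synapse may also stand for a bundle of weak contacts between the same two neurons, if their summed response satisfies the assumptions.

**Theorem 2.1** *Let $M$ be a Turing machine with any number of tapes, or an addition machine. For every $K\ge4$ one can construct a wiring diagram $\mathcal D_{M,K}$ such that every $K$-realization of $\mathcal D_{M,K}$ simulates $M$ in real-time. The number of neurons and the delay-factor are at most $C_M\cdot K^{O(1)}$, where $C_M$ depends only on $M$.*

The **proof** occupies subsections 2.1 to 2.9. In 2.1 to 2.6 we build a register machine whose operations are only partly known. In 2.7 to 2.9 we program this machine so that it computes exactly. We set $\rho:=1/(2K^2)$ throughout.

### 2.1 Isolated EPSP's

A neuron is *at rest* if all potentials that were sent to it have expired and it has not fired during the last $K$ time units. By (1) a neuron can fire only while an EPSP is present. Hence a neuron that receives only EPSP's, at distances of at least $2K$, is at rest whenever a new one is sent.

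Suppose that a neuron at rest receives at most two EPSP's and any number of IPSP's, and that it does not fire before the onset of the later EPSP. Then it *fires at most once*. Indeed, $x$ time units after a firing each EPSP is at least $x$ past its onset, so by (5) their sum is below the threshold.

If $v$ is at rest and receives nothing but one EPSP, sent by $u$ at time $t$, then it fires exactly once, at time $t+\ell_{u,v}$. By (3) we have $\ell_{u,v}\in[1/K,1]$. Inhibition can only postpone or cancel this firing.

### 2.2 Delay- and Veto Modules

A *chain* of length $n$ is a path $u_0\to\dots\to u_n$ of excitatory neurons. Spikes of $u_0$ that are at least $2K$ apart reach $u_n$ after a time in $[n/K,n]$. This time is unknown, but it is *the same for every spike*.

A *veto* of integer duration $h\ge2$ consists of a chain $u_0,\dots,u_{Kh}$ in which every $u_i$ excites $2K^2$ inhibitory neurons of its own. Each of these has a synapse to every *target* of the veto. The neuron $u_0$ is excited by one or several *triggers*. Let a trigger fire at time 0, and let $I(t)$ be the resulting sum of IPSP's at a target. We claim:

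**(V)** *$I(t)=0$ for $t\le0$ and for $t\ge2Kh$. The function $I$ is non-increasing up to time 3, and $I(t)\le-2K$ for $3\le t\le h+3$.*

Let $t_i$ be the firing time of $u_i$. All IPSP's are sent during $(0,Kh+2]$. Together with (2) and (4) this gives the first two statements. The inhibitory neurons of $u_i$ fire during $(t_i,t_i+1]$, so each contributes at most $-1/K$ throughout $[t_i+2,t_i+3]$. These intervals cover $[3,h+3]$, because $t_0\le1$, $t_{i+1}-t_i\le1$ and $t_{Kh}\ge h$. This proves (V).

During $[3,h+3]$ we call the targets *blocked*. Two EPSP's cannot fire a blocked neuron.

### 2.3 Simulation of a Finite Control

We represent the state of an automaton by a spike that circulates in a ring. Rings have been used for this purpose before (see e.g. Cabessa and Tchaptchet, 2020). Here we have to do without synchronization.

**Lemma 2.2** *Let $T_0:=8K^4$. Consider a finite automaton with state set $Q$, whose input letters $\sigma\in\Sigma$ are excitatory neurons. Call a spike of one of these neurons an event. There is a module with $|Q||\Sigma|K^{O(1)}$ neurons, among them "gates" $g_{q,\sigma}$, which has the following property in every $K$-realization.*

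*If the start signal and the events are at least $T_0$ apart, then an event $\sigma$ in state $q$ causes one spike of $g_{q,\sigma}$ within one time unit, and no spike of any other gate.*

**Proof.** The neuron $\sigma$ excites $g_{q,\sigma}$ for every $q$. For each state $q$ we take a directed cycle $R_q$ of $3K^2$ excitatory neurons. A spike needs between $3K$ and $3K^2$ time units to go around it. One neuron $r_q$ of $R_q$ triggers a veto of duration $3K^2$ on all gates $g_{q',\sigma}$ with $q'\ne q$. By (V) these gates are blocked without interruption, from 3 time units after the first spike of $r_q$ for as long as the ring runs undisturbed. The start neuron excites $r_q$ for the initial state $q$.

Suppose that $R_q$ is the only active ring, that the gates of $q$ are at rest, and that all other gates are blocked. Let $\sigma$ fire at time $t$. Then $g_{q,\sigma}$ fires, and it feeds two chains.

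The first chain has length $K^2$ and triggers a veto of duration $K$ on all neurons of $R_q$. This veto has no effect before $t+K$, so the EPSP's from $\sigma$ at the other gates expire while those gates are still blocked. Starting no later than $t+K^2+4$, the whole ring is blocked for $K$ time units, and so its spike is extinguished. By time $t+7K^3$ all rings, vetoes and gates are at rest.

The second chain has length $7K^4$ and excites $r_{q'}$ for the next state $q'$. This neuron fires between $t+7K^3$ and $t+7K^4+2$. Hence by time $t+T_0$ the initial situation is restored, with $q'$ in place of $q$. ∎

### 2.4 The Storage Loop

Let $k\ge3$ be given, and set

$$W:=2KT_0,\quad T_1:=5KW,\quad L_1:=3KT_1,\quad L_2:=2kKL_1,\quad L_3:=5KL_2 .$$

The *loop* consists of the following excitatory neurons.

- A chain of length $W$ leads from the *entry* $e$ to a neuron that excites three *switches* $v_0,v_1,v_2$.
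- Chains of lengths $1,L_1,L_2$ lead from $v_0,v_1,v_2$ to a common *merger* $m$. We call them paths 0, 1 and 2.
- A chain of length $L_3$ leads from $m$ back to $e$.

In addition there is an excitatory *comparator* $c$. It is excited by $v_0$, and it is the target of a veto of duration $K+20$. The trigger of this veto is the predecessor $v_1^*$ of $m$ on path 1.

The loop is supervised by a control as in Lemma 2.2. Its events are the spikes of $e$, of $c$, and of the input neurons other than the start neuron. Each of $v_0,v_1,v_2,m$ is the target of a separate veto of duration $2W$. A gate $g_{q,e}$ triggers some of these four vetoes, depending on $q$. It may also fire an output neuron through a chain of length $2KW$.

Let $e$ fire at time $t$. The EPSP's of this spike at the switches lie within $[t+2T_0,\,t+W+K]$. The vetoed neurons are blocked throughout $[t+4,\,t+2W]$, and the other switches receive no IPSP at all. Thus *the control can send the spike along any subset of the three paths, without any influence on its timing.*

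A resulting spike of $c$ falls into $[t+2T_0,\,t+W+K+1]$. A resulting input spike falls into $[t+2W,\,t+2KW+K+1]$. By time $t+T_1$ the four vetoes have expired, the switches are at rest, and the control is ready for a new event. Hence all events are at least $T_0$ apart, provided that the spikes of $e$ are at least $T_1$ apart.

Let $\pi_i$ be the time that an isolated spike needs from $e$ to $m$ along path $i$. Put $\Delta:=\pi_1-\pi_0$ and $\Lambda:=\pi_2-\pi_0$. By subsection 2.2,

$$2T_1+25\le\Delta\le L_1+1,\qquad k\Delta\le\Lambda\le L_2+1 .$$

A *train* is a finite set of spikes of $e$ at times $t+o_i+x_i$ with the following properties. The *offsets* $o_i$ are pairwise at least $\Delta$ apart and lie in an interval of length $2\Lambda$. The *values* $x_i$ lie in an interval of length 20. One passage of a train through the loop is a *round*.

In a round the paths 0, 1, 2 add $0,\Delta,\Lambda$ to the offset of a spike. Suppose that the new offsets again satisfy the conditions for a train. Then the spikes are more than $2T_1$ apart at $m$, as they were at $e$. They do not interact, and the round produces a train with the new offsets and *exactly the same values*.

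Successive rounds do not interact either. All spikes of one round pass $m$ within a time span of $3\Lambda+20$, whereas the way back to $e$ takes at least $5L_2\ge3\Lambda+2T_1+25$ time units.

### 2.5 Mean Values and Comparisons

Suppose that the first two spikes of a train have offsets $o$ and $o+\Delta$, and values $x$ and $y$. Let the first spike take only path 1, and let all others take only path 0. We then say that the two spikes *meet*.

**Lemma 2.3** *Each $K$-realization determines numbers $\gamma\in[\frac1{2K},1]$ and $\eta\in[-4,4]$, and a function $G(x,y)=x+f(y-x)$ with*

$$f(0)=0,\qquad \rho\le f'(z)\le1-\rho,\qquad |f''(z)|\le K^2\qquad\text{for }|z|<\gamma+\rho/K,$$

*such that the following holds whenever two spikes meet.*

*(a) If $|x-y|<\gamma+\rho/K$ and $m$ is not vetoed, they are replaced by a single spike with offset $o+\Delta$ and value $G(x,y)-\gamma$.*

*(b) The comparator fires if $x-y>\eta$, and it does not fire if $x-y<\eta$. If the control vetoes $m$ when the second spike passes $e$, both spikes disappear.*

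**Proof.** By the definition of $\Delta$, both spikes receive the new offset $o+\Delta$. We choose the origin of time accordingly. Then the first spike alone would fire $m$ at time $x$, and the second alone would fire it at time $y$.

(a) The potential of $m$ is $E_1(t-x)+E_2(t-y)$, where $E_i(0)=1$. The function $E_i$ vanishes up to some time $-a_i\ge-1$, and it satisfies the derivative bounds of (3) on $[-a_i,0]$. So $m$ fires first at the unique $t\le\min(x,y)$ with

$$E_1(t-x)+E_2(t-y)=1 .$$

Let $-\gamma$ be the solution for $x=y=0$. Between $-\gamma$ and 0 the sum $E_1+E_2$ rises from 1 to 2, hence $\gamma\ge1/(2K)$. Both values $E_i(-\gamma)$ are less than 1, and therefore both are positive. In particular $\gamma<a_i\le1$. Furthermore $E_1(-\gamma)=1-E_2(-\gamma)\ge\gamma/K\ge\rho$, and the same holds for $E_2$. This gives $a_i\ge\gamma+\rho/K$.

If $|x-y|<\gamma+\rho/K$, the potential at time $\min(x,y)$ therefore exceeds 1. So at the solution $t$ both terms lie strictly between 0 and 1. Both EPSP's have begun, and by subsection 2.1 $m$ fires only once.

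Write $t=x+f(y-x)-\gamma$. By the implicit function theorem $f$ is $C^2$, and

$$f'=\frac{E_2'}{E_1'+E_2'},\qquad (E_1'+E_2')\,f''=-E_1''\,f'^{\,2}-E_2''\,(1-f')^2 .$$

The stated bounds now follow from (3).

(b) Let $x'$ and $y'$ be the firing times of $v_1^*$ and $v_0$. Then $x'-y'$ differs from $x-y$ by a constant in $[-1,1]$, so $|x'-y'|\le21$. Let $I$ be the inhibition of $c$ by its veto, and put $\hat I:=\max(I,-2K)$. The comparator fires if and only if

$$\varepsilon_{v_0,c}(z)+\hat I\big(z-(x'-y')\big)\ge1\quad\text{for some }z\in[0,K].$$

By (V) the function $\hat I$ is non-increasing up to time $K+23$, which covers all arguments that occur here. Hence the condition is monotone in $x'-y'$. It holds if $x'-y'\ge1$, and it fails if $x'-y'\le-3$. This yields $\eta$.

Finally, let the second spike pass $e$ at time $t$. Both EPSP's at $m$ lie within $[t+2T_0-21,\,t+W+K+22]$. A veto blocks $m$ during this whole interval, and it expires before the next spike of the train passes $e$. ∎

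### 2.6 Simulation of Timing Machines

A *timing machine* has a finite control and finitely many real registers $X_i$, which are initially equal. It exchanges symbols like an addition machine, and it has the following instructions.

- COPY: $X_i:=X_j$.
- SHIFT: $X_i:=X_i\pm\gamma$.
- MEAN: $X_i:=G(X_j,X_l)$.
- TEST$(X_j,X_l)$: the answer is "yes" if $X_j-X_l>\eta+\zeta$, it is "no" if $X_j-X_l<\eta-\zeta$, and it is arbitrary otherwise.

Here $\gamma,\eta,G$ are as in Lemma 2.3, and the program may not depend on them. The *tolerance* $\zeta\ge0$ will be positive only in section 4. A run is *legal* if the registers always lie in an interval of length 16, and if the arguments of MEAN always differ by less than $\gamma+\rho/K$.

**Lemma 2.4** *For every timing machine there is a wiring diagram such that each $K$-realization simulates in real-time its legal runs, with $\zeta=0$ and with the $\gamma,\eta,G$ of this realization. The size and the delay-factor are polynomial in $K$ and in the size of the machine.*

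**Proof.** Up to a common shift we use the offsets $\Delta,2\Delta,\dots,k\Delta$, which we call *slots*. Slots 1 and 2 are work space. Every other slot holds one spike, whose value is the content of a register. Values are defined only up to a common translation, which is harmless because all instructions commute with translations. The control always knows which offsets are occupied, so it identifies the spikes of a round by counting the events $e$.

To copy slot $j$ to a slot $i\ne j$ we proceed in three stages.

1. In one round the spike in slot $j$ takes paths 0 and 2. A spike in slot $i$ takes no path, and all others take path 0. This creates a duplicate with offset $j\Delta+\Lambda$.
2. If $i>j$, then for $i-j$ rounds the duplicate takes path 1 and the others take path 0. If $i<j$, these roles are exchanged for $j-i$ rounds.
3. In one last round the duplicate takes path 0 and the others take path 2.

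Since $\Lambda\ge k\Delta$, each of these rounds produces a train. At the end the duplicate lies in slot $i$.

To obtain $X_i:=G(X_j,X_l)-\gamma$, we copy the arguments to slots 1 and 2 and let them meet. We then copy the result to the slot of $X_i$ and delete it from slot 2. For $j=l=i$ this is a SHIFT by $-\gamma$. Applying that SHIFT to all registers except $X_i$ amounts to a SHIFT of $X_i$ by $+\gamma$. Combining these operations gives MEAN. The spread of the values grows by at most 2 during the intermediate rounds.

For TEST we let copies of the arguments meet while $m$ is vetoed. The answer is "yes" if an event $c$ occurs between the second and the third event $e$ of that round. All other events $c$ are ignored. Symbols are exchanged during a round in which all spikes take path 0.

The start neuron excites $e$ through a chain of length $KT_0$, and the resulting spike is copied to all registers. Each instruction takes $O(k^2)$ rounds of duration $O(L_3)$. No neuron fires twice within one time unit, so the number of spikes per instruction is also bounded as claimed. ∎

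### 2.7 Exact Arithmetic with an Unknown Mean

We now show that a fixed group of registers, which we call a *bank*, can be prepared for any desired number of exact integer operations.

**Lemma 2.5** *There are integers $\alpha,\beta\le K^{O(1)}$, depending only on $K$, such that the following holds for all $p,N\ge1$ and all tolerances $\zeta\le2^{-\beta N}$. Take a bank of $O(p)$ registers with equal contents, and apply to it*

- *$\alpha N$ "zoom steps", then*
- *a "set-up" of $O(K+p)$ instructions, then*
- *$\beta N$ "bisection steps".*

*Each of these steps consists of $O(1)$ instructions. Afterwards the bank can execute any $N$ arithmetic or branching instructions of an addition machine with $p$ registers, each with $O(p)$ instructions of the timing machine.*

*The programs for these steps do not depend on $N$. All registers stay within distance 7 of their initial value, and the arguments of MEAN differ by at most $\gamma$.*

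**Proof.** Let $\alpha$ and $\beta$ be the least integers with

$$(1-\rho)^\alpha\le\frac{(\rho/2)^3}{6K^2},\qquad (1-\rho)^\beta\le\frac{\rho^{2\alpha}}4 .$$

We take the initial value as 0. One register, the *anchor*, keeps this value throughout.

*Zooming.* Shift a register $X$ to $\gamma$. A zoom step is $X:=G(0,X)$. After $\alpha N$ such steps $X$ has a value $w\le\gamma$ with

$$\rho^{\alpha N}/(2K)\le w\le(1-\rho)^{\alpha N}.$$

Put $\omega:=K^2w^2$. By the choice of $\alpha$ and $\beta$,

$$\text{(a)}\qquad (\rho/2)^{3N}\,w\ge6\omega\qquad\text{and}\qquad\omega\ge(1-\rho)^{\beta N}\ge\zeta .$$

Let $\lambda:=f'(0)$ and $\kappa:=\lambda(1-\lambda)$, so that $\rho/2\le\kappa\le1/4$. For $x,y\in[0,w]$ the mean $G(x,y)$ lies in $[0,w]$ again. By Taylor's theorem it differs from $(1-\lambda)x+\lambda y$ by at most $\omega/2$. We define

$$S_o(x,y):=G\big(G(o,x),\,G(y,o)\big).$$

In the linear approximation of this expression both $x$ and $y$ have the coefficient $\kappa$. For $o,x,y\in[0,w]$ we therefore have

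$$\text{(b)}\qquad \big|S_o(x,y)-o-\kappa(x-o)-\kappa(y-o)\big|\le\omega .$$

*Representation of integers.* The set-up begins by computing an origin $O:=S_0(w,0)$. A pair $Z^+,Z^-\in[0,w]$ *represents* the integer $z$ *at scale* $u$ if

$$|Z^+-O-zu|\le2\omega\qquad\text{and}\qquad|Z^--O+zu|\le2\omega .$$

By (b) the pair $(S_0(w,w),\,0)$ represents 1 at scale $u=\kappa w$. The pair $(O,O)$ represents 0. We keep one pair for each register of the addition machine, one for the constant 1, and one for intermediate results. All pairs have a common scale.

Exchanging the two components of a pair negates the integer. To add $z_j$ and $z_l$, we form $S_O(Z_j^\pm,Z_l^\pm)$ and replace every other pair by $S_O(Z^\pm,O)$. The new scale is $\kappa u$. To halve $z_i$, we replace its pair by $S_O(Z_i^\pm,O)$ and every other pair by $S_O(Z^\pm,Z^\pm)$. The new scale is then $2\kappa u$.

In all cases (b) bounds the new error by $2\kappa\cdot2\omega+\omega\le2\omega$, so the representation is preserved. Each instruction will use at most two of these operations. By (a) the scale therefore always satisfies $u\ge\kappa^{2N+1}w\ge6\omega$.

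*Calibration of the test.* We need a register close to $y^*:=O-\eta$. The answer "yes" to TEST$(O,Y)$ implies $Y\le y^*+\zeta$, and the answer "no" implies $Y\ge y^*-\zeta$.

Start with $Y=O$. Shift $Y$ upwards after each "yes" and downwards after each "no", until the answer changes. This takes $O(K)$ instructions and keeps $|Y-O|\le6$. It yields values $Y_-$ and $Y_+=Y_-+\gamma$ that have received the answers "yes" and "no", and it completes the set-up.

A bisection step applies the same test to $G(Y_-,Y_+)$. This value replaces $Y_-$ after "yes" and $Y_+$ after "no". Each step shortens $[Y_-,Y_+]$ to at most $1-\rho$ times its length. After $\beta N$ steps (a) gives $Y_+-Y_-\le\omega$, and hence $|Y_--y^*|\le2\omega$.

*Branching.* To decide whether $z_i>0$, we compute with two additions a pair $Z^\pm$ for the odd number $z=2z_i-1$. We then execute TEST$(Z^+,Y_-)$. The quantity

$$Z^+-Y_--\eta=(Z^+-O)+(y^*-Y_-)$$

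differs from $zu$ by at most $4\omega$. Since $|zu|\ge6\omega$ and $\zeta\le\omega$, the answer is "yes" exactly if $z>0$. ∎

The restriction to $N$ instructions is caused by the shrinking scale. No separate bound on the size of the integers is needed.

### 2.8 Renewal of the Memory in Real-Time

Let $A$ be an addition machine. We simulate it in real-time, for an unlimited number of steps, by a timing machine with two banks.

We use two auxiliary structures, both of which an addition machine maintains with $O(1)$ instructions per operation. The first consists of registers $s$ and $H=2^s$. Here $s\ge1$ is minimal such that all registers of $A$ have so far stayed below $2^s$ in absolute value. One step of $A$ increases $s$ by at most 1.

The second is a queue of bits $b_1,\dots,b_j$. It is stored in three registers $y,B,B'$ with $y/B=\sum_i b_i2^{-i}$ and $B'/B=2^{-j}$, starting from $y=0$ and $B=B'=1$. One appends $b$ by $y:=2y+bB'$ and $B:=2B$. To remove $b_1$ one doubles $y$ and $B'$. Then $b_1=1$ if and only if $y\ge B$, in which case one subtracts $B$ from $y$.

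The simulation is divided into *epochs*. An epoch that begins with $s=n$ covers the next $4n$ steps of $A$. These steps are executed in the *active* bank, which also holds the auxiliary structures. The other bank is its *successor*.

At the beginning of the epoch all registers of the successor are overwritten with the anchor of the active bank. The active bank stores a snapshot of $s$, $H$ and the registers of $A$, and it starts an empty queue. After each step of $A$ it appends to the queue a code of fixed length for the updates of these registers in that step. A counter in the active bank, reloaded from the snapshot of $s$, divides the epoch into four stages of $n$ steps.

Let $C_0$ be a constant to be fixed below. Each step of $A$ is followed by this work on the successor:

1. In the first stage, $\alpha C_0$ zoom steps.
2. In the second stage, $\beta C_0$ bisection steps, preceded at the start of the stage by the set-up. At the end of this stage the successor is prepared for $N=C_0n$ instructions.
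3. In the third stage, the transfer of one binary digit of each snapshot value $z$ of a register of $A$. The active bank starts with $z^*=|z|$. In each step it doubles $z^*$, and if $z^*\ge2^n$ it subtracts $2^n$ and reports the digit 1. The successor doubles its own register and adds or subtracts the digit, according to the sign of $z$. It also builds up $n$ and $2^n$ by incrementing and doubling. At the end of this stage it holds the snapshot.
4. In the fourth stage, the execution of the next four updates from the queue.

After $j$ steps of the fourth stage, $3n+j$ updates have entered the queue and $4j\le3n+j$ have left it. For $j=n$ the successor has caught up exactly, and the two banks exchange their roles.

It remains to choose $C_0$. Each step of $A$ causes at most $C_1$ addition machine instructions in either bank, where $C_1$ depends only on $A$. In particular $C_1$ does not depend on $C_0$, because the zoom and bisection steps are counted by the finite control. A bank thus executes at most $2nC_1$ instructions as successor. The following epoch begins with $s\le5n$, so the bank executes at most $20nC_1$ instructions while it is active. Hence $C_0:=22C_1$ suffices. The first bank is prepared for $N=C_0$ by the finite control.

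By Lemma 2.5 every instruction is executed correctly. Each step of $A$ takes at most $C_AK^{O(1)}$ instructions of the timing machine, and the size of its control obeys a bound of the same form. Both anchors have the same value, so all registers lie in an interval of length 14. The run is therefore legal.

### 2.9 Construction of $\mathcal D_{M,K}$

A Turing machine is simulated in real-time by a machine with two binary stacks for each tape (Hopcroft and Ullman, 1979). An addition machine stores a stack $b_1,\dots,b_j$ with top $b_1$ in two registers $y=\sum_ib_i2^{j-i}$ and $B=2^j$. It pushes $b$ by $y:=y+bB$ and $B:=2B$. It pops by halving $B$, testing whether $y\ge B$, and subtracting $B$ from $y$ if so. The stack is empty if and only if $B=1$.

So we may assume that $M$ is an addition machine. We apply subsection 2.8 to $M$, and Lemma 2.4 to the resulting timing machine. The diagram obtained in this way depends only on $M$ and $K$. This completes the proof of Theorem 2.1. ∎

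If $M$ is a universal Turing machine that first reads a program, we obtain the following.

**Corollary 2.6** *For every $K$ there is one wiring diagram with $K^{O(1)}$ neurons, all of whose $K$-realizations are universal computers with the same programming language. For each of these realizations it is undecidable whether a given finite input sequence leads to a spike of a designated output neuron.*

## 3 The Exact Power of Wiring Diagrams

A diagram is *$K$-determined* if all its $K$-realizations follow the input- and output-conventions and give the same answers.

We compare such diagrams with tuned networks. Call an SNN *rational* if it has the following two properties.

- Its response-functions are continuous and piecewise linear, with bounded support and finitely many corners, all rational.
- Each threshold-function is infinite on a rational interval $(0,\tau_v)$. From $\tau_v$ on it is positive, continuous and piecewise linear with finitely many corners, all rational, and it is eventually equal to $\Theta_v(0)$.

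We let such a network receive each input one time unit after the preceding output.

For every $K\ge4$ each diagram has a rational $K$-realization, which we call its *standard realization*. In it $\Theta_v$ is infinite on $(0,2)$ and equal to 1 elsewhere. Each EPSP is the polygon through $(0,0),(\frac12,1),(1,0)$. Each IPSP is the polygon through $(0,0),(\frac12,-1),(3,-1),(\frac72,0)$.

**Theorem 3.1** *For every $K\ge4$ the following three models simulate each other in real-time:*

*(i) $K$-determined wiring diagrams,*

*(ii) rational SNN's,*

*(iii) addition machines.*

*In (i) one may count the spikes either in the standard realization or in the worst realization.*

**Proof.** Theorem 2.1 simulates (iii) by (i), uniformly over all realizations. The standard realization simulates (i) by (ii). The simulation of (ii) by (iii) is in essence the upper bound for piecewise linear SNN's that is described in section 3 of Maass, 1996a. We include the short argument.

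Because of the bounded supports and the refractory periods, the state of the SNN is given by the ages of boundedly many recent spikes. Call a moment *critical* if a neuron fires, or if one of these ages reaches a corner or the end of a refractory period.

Between critical moments the difference between potential and threshold of a non-refractory neuron is an affine function of time. Its slope belongs to a fixed finite set of rationals. Its initial value is one of finitely many rational affine functions of the ages. Hence the waiting time for the next critical moment is also one of finitely many such functions, and it can be selected by boundedly many comparisons.

The addition machine stores an integer $U$, and it stores the ages as integer multiples of $1/U$. At each critical moment it multiplies all registers by a fixed common denominator. It then carries out the update with boundedly many additions, subtractions and branchings. Each spike gives rise to boundedly many critical moments, so the simulation runs in real-time. ∎

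Thus for symbolic inputs the precise tuning of a rational SNN gains at most a constant factor in speed over mere wiring.

In $t$ steps an addition machine produces only numbers with $O(t)$ digits. It is therefore simulated by a Turing machine with polynomial slowdown. If words are presented letter by letter, we obtain the following.

**Corollary 3.2** *The languages decided by $K$-determined diagrams are exactly the decidable languages. Those decided with polynomially many spikes are exactly the languages in $P$.*

In contrast, SNN's with tuned real weights can decide every language (Maass, 1996a).

The polynomial dependence on $K$ in Theorem 2.1 cannot be avoided. Let $K\ge8$, and consider a diagram with fewer than $K^2/8$ neurons. Modify its standard realization by taking the EPSP through $(0,0),(1/K,1),(2/K,0)$ and the refractory period $K/2$.

Let an input spike reach this network at rest. Every further spike follows a presynaptic spike within $2/K$ time units, and no neuron fires twice within $K/2$. So all firing ends within $K/4$ time units, and the network is at rest again before $K$ time units have passed. If the inputs arrive as late as permitted, it cannot remember a single bit.

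## 4 Variation of the Construction for Imprecise Firing Times

So far the parameters were unknown but constant. We now let the adversary also postpone each individual EPSP and IPSP by an amount in $[0,\delta]$, which is chosen anew for every spike and every synapse. We speak of a *$K$-realization with jitter $\delta$* if the basic assumptions hold for all response-functions that are shifted in this way.

Noise of fixed size generally reduces analog computations to finite automata (Maass and Orponen, 1998), so the question is how much memory remains. Maass, 1996a, Corollary 2.5, obtains order $\log(1/\delta)$ bits for tuned networks that fire on a global time grid of width $\delta$. We need neither the tuning nor the grid.

**Theorem 4.1** *(a) For every Turing machine $M$ and every $K$ there is a constant $C$ with the following property. If $s\ge1$ and $\delta\le2^{-Cs}$, then every $K$-realization of $\mathcal D_{M,K}$ with jitter $\delta$ simulates $M$ in real-time for as long as $M$ has used at most $s$ tape cells. There is no bound on the length of the computation.*

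*(b) For every diagram there is a constant $C'$ with the following property. If all its $K$-realizations with jitter $\delta\in(0,\frac12]$ can read an arbitrary string of $s$ bits and afterwards reproduce it, then $s\le C'\log(1/\delta)$.*

**Proof.** (a) Along a simple path or cycle a spike accumulates a jitter of at most $\delta':=|V|\delta$. We take $C$ so large that $\delta'\le1$. Property (V) and Lemma 2.2 use only bounds on individual transmissions, and the distances between successive spikes have enough slack. Hence the control and the routing of spikes work as before.

Since $0\le f'\le1$, the function $G$ is 1-Lipschitz for the maximum norm. So a round disturbs each value by $O(\delta')$, also when two spikes meet.

At the comparator each IPSP is postponed by at most $\delta'$ relative to the spike of $v_1^*$. By (4) and (V), the truncated inhibition at time $t\le K+23$ then lies between $\hat I(t)$ and $\hat I(t-\delta')$. Hence Lemma 2.3(b) remains true whenever $x-y$ is further than $O(\delta')$ from $\eta$.

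Altogether there is a $\xi=C_2\delta$, with $C_2$ depending only on $M$ and $K$, that has the following property. In a legal run each instruction of the timing machine disturbs each register by at most $\xi$, and TEST has tolerance $\xi$.

Consider one life of a bank, from the moment when it is overwritten at the start of an epoch of length $4n$ until it has been overwritten again. By subsection 2.9 we have $n=O(s)$. The life comprises $T\le C_3n$ instructions, where $C_3$ depends only on $M$ and $K$.

Define the *shadow* of the bank by applying the same sequence of instructions without disturbances, starting from the value that the anchor of the other bank has at the beginning. COPY, SHIFT and MEAN are 1-Lipschitz, so every register stays within $T\xi$ of its shadow. The answers that are actually obtained are therefore admissible answers for the shadow, with tolerance $\zeta:=(2T+1)\xi$. For sufficiently large $C$ we have $\zeta\le2^{-\beta C_0n}$. So Lemma 2.5 applies to the shadow, and all branchings are correct.

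The actual run stays legal, as one checks by induction along with the preceding argument. The arguments of MEAN differ by at most $\gamma+\zeta<\gamma+\rho/K$. The two anchors differ by at most $2T\xi$, because one was copied from the other in the current epoch. So all registers lie in an interval of length 16.

Finally, a new bank inherits from the old one only discrete symbols and one anchor value, and the choice of this value is irrelevant. Hence errors do not accumulate from one life to the next.

(b) Take the standard realization, and let each input follow the preceding output after one time unit. Put $g:=\lceil1/\delta\rceil$. The adversary postpones the start of every EPSP and IPSP to the next multiple of $1/(2g)$.

At these grid points all potentials are multiples of $1/g$. In between they are linear, with integer slopes that are bounded in terms of the diagram. A non-input neuron fires either when its potential reaches 1, or exactly 2 time units after its last spike. By induction all firing times are multiples of $1/(2gQ)$, where the integer $Q$ depends only on the diagram.

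The future of the network depends only on the position of the present moment in the grid, and on the $O(|V|)$ spikes of the last 4 time units. So at the moments of output there are at most $(gQ)^{O(|V|)}$ different states. Different strings of $s$ bits must lead to different states, which gives the claim. ∎

The diagram in part (a) depends neither on $s$ nor on $\delta$. It turns whatever timing precision its components have into memory, and it does so optimally up to a factor that depends on the diagram.

## 5 Conclusion

We have shown that the universality of finite networks of spiking neurons can be a property of their wiring alone. For suitable diagrams the weights, delays and pulse shapes affect the speed of the computation, but not its result. Such diagrams have exactly the power of addition machines.

The results separate two kinds of precision that are often identified. A network with a large memory needs components that behave *reproducibly*, and Theorem 4.1 says to what degree. It does not need components that are *accurate*.

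The stability obtained here holds within the class of spiking networks on a fixed graph. It rests on the fact that a synapse treats a spike in the same way at all times. We make no claim about arbitrary perturbations of a dynamical system. For spiking networks, however, it shows that universal computation does not require fine-tuning.

The constants of the construction are large, and we do not suggest that any biological circuit is wired in this way. Two assumptions deserve further study. As in Maass, 1996a, postsynaptic potentials have bounded duration, so that a neuron eventually forgets its inputs completely. In addition, one excitatory connection can fire a neuron. We leave open whether Theorem 2.1 extends to exponentially decaying potentials, or to networks in which every firing requires the cooperation of many presynaptic neurons.
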